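# Compressing Inverse Resolution Reaches Every Propositional Horn Program, up to Equivalence, from Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton's completeness theorem for Duce says that absorption and intra-construction can rebuild a propositional Horn program from a small sample. Its proof uses steps which Duce cannot take, since Duce deletes the symbols it absorbs and must shorten the rulebase at every step. We prove completeness under these restrictions. For any propositional definite program of size $s$ with $n$ primitive symbols, recursive or not, $O(n^9s)$ distinct examples per target symbol suffice. From any example set containing them, some sequence of strictly compressing steps reaches a program which classifies every set of primitives as the original does. Equivalence cannot be replaced by identity, and the number of examples may have to be nearly quadratic in the number of clauses. For the unrestricted operators, with repeated examples allowed, we determine exactly which programs can be recovered clause for clause. This corrects and extends the original theorem. The results concern the existence of derivations, not a particular search order.

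## 1. INTRODUCTION

Duce [7] learns by rewriting a collection of examples into a shorter program, inventing symbols as it goes. In this paper a clause has one propositional symbol as its head and a set of symbols, possibly empty, as its body. Juxtaposition denotes union. The *size* of a program is its number of symbol occurrences, heads included. We are concerned with two operators.

1. *Absorption*, due to Sammut and Banerji [12]. In the presence of a second clause $p\leftarrow\beta$, the clause $h\leftarrow\alpha\beta$ is replaced by $h\leftarrow\alpha p$.

2. *Intra-construction.* Clauses $h\leftarrow\alpha\beta_1,\dots,h\leftarrow\alpha\beta_k$ are replaced by
$$h\leftarrow\alpha p,\qquad p\leftarrow\beta_1,\ \dots,\ p\leftarrow\beta_k,$$
where $p$ is a new symbol.

The heads of a program $P$ are its *defined* symbols, and its other symbols are *primitive*. An *example* is a consequence of $P$ with a defined head and a body of primitives. The main theorem of Muggleton [8] states that every $P$ can be derived from examples by these two operators. The sample constructed there has $|P|-|Ps|$ members, where $|P|$ counts clauses and $Ps$ is the set of defined symbols occurring in bodies.

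That proof unfolds $P$ and reverses the unfolding. We call the steps it uses *liberal*: $\alpha$ may overlap $\beta$, $k$ may be 1, and the program may grow. Duce is more constrained. It deletes the whole of an absorbed body, factors out the whole common part of the chosen clauses, and takes a step only if the size falls. We call such steps *strict*. The theorem of [8] gives no guarantee for them.

We prove three results.

- Liberal steps recover $P$ from a multiset of examples if and only if every defined symbol follows from the primitives and is reachable from the heads of the examples. Recursion is allowed, and the number of examples is determined exactly (Theorem 1).
- Strict steps reach a program equivalent to $P$ on any chosen target symbols, from $O(n^9s)$ distinct examples per target. Here $n$ is the number of primitives and $s$ the size of $P$. Further examples do no harm, and the sample can be collected by membership queries without seeing $P$ (Theorem 2).
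- Some programs with $N$ clauses need $\Omega(N^2/\log^4N)$ examples under any compressing operators, even up to equivalence (Theorem 3).

Theorem 2 is the main result. Its content lies in the polynomial bound. Listing all minimal examples also gives an equivalent program, but for $h\leftarrow p_1\cdots p_k$ with $p_i\leftarrow a_i$ and $p_i\leftarrow b_i$, the list has $2^k$ members.

Muggleton and Buntine [9] carried inverse resolution over to first-order clauses. Rouveirol and Puget [11] identified limitations of absorption and replaced it by saturation, which keeps the absorbed literals. Bioch and van der Laag [2] analysed the incompleteness of absorption algorithms, and Yamamoto [13] characterized the single clauses obtainable by inverse entailment. This line of work does not require derivations to compress.

Compression by predicate invention is the aim of knowledge refactoring [3, 6], where it is treated as an optimization problem. Closest in spirit is the work of Przybocki, Subercaseaux and Heule [10], who characterize the 2-CNF encodings reachable by an idealized form of bounded variable addition. That operation re-encodes a given formula, whereas ours must generalize from a sample. We know of no earlier polynomial sample bound for strict inverse resolution on arbitrary propositional programs.

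## 2. THREE SMALL PROGRAMS

The following programs show what a completeness theorem can and cannot assert. The first two are counterexamples to the theorem of [8] as it is stated.

### 2.1 Recursion without a base

The program $\{h\leftarrow p,\ p\leftarrow pa\}$ has no examples. It therefore cannot be derived from examples.

### 2.2 Too few distinct examples

Let $P=\{h\leftarrow p,\ h\leftarrow q,\ p\leftarrow a,\ q\leftarrow a\}$. Each head has just one example, so a set of examples has as many clauses as heads. Neither operator increases the number of clauses minus the number of heads (Lemma 1 below). For $P$ this difference is 1. Thus $P$ cannot be derived unless an example may be repeated.

### 2.3 Overlapping bodies

Let $P=\{h\leftarrow pq,\ p\leftarrow ab,\ q\leftarrow ac\}$. Deleting $ab$ from $h\leftarrow abc$ prevents the absorption of $ac$. This is the kind of difficulty which saturation [11] removes.

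No other strict derivation succeeds. Throughout a strict derivation from examples, each clause is the root of a proof tree whose leaves are distinct primitives. This holds initially, and a step only inserts nodes into such trees without duplicating any subtree. The clause $h\leftarrow pq$ has no such tree in $P$.

For strict steps we must therefore ask for an equivalent program rather than $P$ itself.

## 3. THEORY

Three questions arise from these programs.

1. *Exact recovery.* Which programs can liberal steps derive? (Section 3.2.)
2. *Compression.* Can strict steps reach every program, up to equivalence, from a small set of examples? (Section 3.3.)
3. *Sample size.* How many examples does compression make necessary? (Section 3.4.)

### 3.1 Liberal and strict derivations

Fix an ordered set $V=\{v_1,\dots,v_n\}$ of primitives, with $n\ge1$. In every program considered, heads lie outside $V$, and each body symbol is in $V$ or is a head. We write $heads(P)$ for the set of heads, and $X+x$ and $X-x$ for adding and deleting one element.

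**Definition 1** A *liberal derivation* applies the operators of Section 1 to a multiset of clauses, with $k\ge1$ and no disjointness requirement.

**Definition 2** A *strict derivation* applies them to a set of clauses, subject to the following conditions.

- In absorption, $\alpha\cap\beta=\emptyset$, $p\notin\alpha$ and $|\beta|\ge2$.
- In intra-construction, $\alpha$ is the intersection of the $k$ bodies, the $\beta_i$ are the remainders (one may be empty), and $(k-1)|\alpha|\ge3$.

A strict absorption reduces the size by at least $|\beta|-1$, and a strict intra-construction by $(k-1)|\alpha|-2$. Both amounts are positive. As in [8], a derivation may choose the clauses on which each step acts.

**Definition 3** Programs $P$ and $Q$ are *equivalent on* a set $H$ of target symbols if, for all $h\in H$ and $X\subseteq V$, $P$ entails $h\leftarrow X$ exactly when $Q$ does.

**Lemma 1** The result of a step entails its predecessor and retains all its heads. The quantity $|Q|-|heads(Q)|$ is unchanged by a step on a multiset $Q$, and is not increased by a step on a set.

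*Proof* Each deleted clause is a resolvent of two clauses in the result, one of which has the same head. Absorption exchanges one clause for one. Intra-construction adds one clause and one head. In a set, equal clauses may also coalesce. □

### 3.2 Completeness of the liberal operators

**Definition 4** A defined symbol $p$ is *productive* if $P$ entails $p\leftarrow V$. Draw an edge from the head of each clause to each defined symbol in its body. A symbol is *reachable* from $H$ if a path, possibly of length zero, leads to it from $H$.

**Theorem 1** Let $H\subseteq heads(P)$. There is a liberal derivation of $P$ from a multiset of examples whose set of heads is $H$ if and only if every defined symbol is productive and reachable from $H$. Every such multiset has exactly $|P|-|heads(P)-H|$ members.

*Proof* The count follows from Lemma 1.

For necessity, both conditions hold in the initial multiset. By Lemma 1, productive symbols stay productive. A newly invented symbol has a body made of primitives and productive symbols, so it is productive too. An edge $h\to q$ lost in a step is replaced by a path $h\to p\to q$, and a new symbol receives an edge from an old head. Both conditions are therefore preserved.

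For sufficiency we unfold $P$, as in [8], but control the choice of clauses and the order of elimination. Rank the defined symbols by the order in which forward chaining from $V$ derives them. Each has a *base clause* whose body contains only primitives and symbols of lower rank.

To *unfold* $p$ in $h\leftarrow\alpha p$, where $p\notin\alpha$, is to replace that clause by $h\leftarrow\alpha\beta$, where $p\leftarrow\beta$ is the base clause. Since $p\notin\beta$, the base clause is not the clause being replaced. Unfolding is thus the reverse of a liberal absorption.

We use induction on $|heads(P)-H|$. If this is zero, take the defined symbols in decreasing order of rank and unfold each wherever it occurs in a body. The result consists of examples, and its set of heads is $H$.

Otherwise choose $p\notin H$ at maximum distance from $H$. Choose a clause $C=(q\leftarrow\alpha p)$, with $p\notin\alpha$, whose head is nearer to $H$. Unfold $p$ in every other body containing it. The clauses for $p$ are now $p\leftarrow\beta_1,\dots,p\leftarrow\beta_k$, with $p$ in no $\beta_i$. Replace them and $C$ by the clauses $q\leftarrow\alpha\beta_i$. This removes $p$ altogether and is the reverse of a liberal intra-construction.

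Every remaining base clause either survives or has been resolved with the base clause of $p$. Its body still has lower rank than its head, so all remaining symbols are productive. By the choice of $p$, no shortest path from $H$ to another symbol passes through $p$. The edges of those paths survive, so reachability is preserved. The induction hypothesis completes the derivation. □

If $P$ is non-recursive and $H$ consists of the defined symbols occurring in no body, both conditions hold automatically. We then obtain the two theorems of [8], with repetitions allowed, and see that the count $|P|-|Ps|$ cannot be lowered.

### 3.3 Completeness of the strict operators

Fix a target $h$ of a program $P$ of size at most $s$. Call $X\subseteq V$ *positive* if $P$ entails $h\leftarrow X$. Supersets of positive sets are positive. If no set is positive the empty sample suffices, so assume that $V$ is positive.

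The idea is as follows. To absorb two symbols into one body, we need disjoint sets from which they follow. We provide these by giving the symbols in a copy of $P$ additional bodies such as $xa$ and $yb$. The additions may spoil the copy when $x$ or $y$ is present, but are harmless when both are absent. We therefore make copies for many pairs $x,y$ and take their conjunction. The primitives $a,b$ lengthen the additional bodies so that absorbing them compresses.

Each new symbol consumes examples of its own. Where there are too few examples to build it, we list the sets for which it would have been needed. A similar division, according to whether a pair has few common extensions, is used to count cliques in [4].

#### Gates

**Lemma 2** For an absolute integer constant $c$, $P$ is equivalent on $\{h\}$ to a program with at most $cs$ defined symbols, called *gates*, of the following two sorts.

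- An *and-gate* has one clause, whose body consists of at most two or-gates.
- An *or-gate* either has one or two clauses, each with a single and-gate as its body, or is an *input gate*, with one clause whose body is a single primitive.

The symbol $h$ is an or-gate.

*Proof* Replace each primitive by an input gate. Represent each body by a binary tree of and-gates, and each defined symbol by a binary tree of or-gates over its bodies. Insert unary gates wherever the sorts fail to alternate. Forward chaining derives the same original symbols as before, whether or not there are cycles. □

#### The sample

Put $m=cs+4$ and $M=16n^4m$.

**Definition 5** A *frame* $\tau=(a,b;x,y)$ consists of four distinct primitives: two *pads* $a<b$ and an unordered pair $x,y$. Write $T_\tau=\{a,b,x,y\}$.

A *site* of $\tau$ is a set $A\subseteq V-T_\tau$ such that $|A|\ge3$ and both $A+x$ and $A+y$ are positive. The site is *safe* if $A$ itself is positive. Its *cube* consists of the sixteen sets $A\cup S$ with $S\subseteq T_\tau$.

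The frame is *open* if it has at least $M$ sites, and *safe* if it has at least $M$ safe sites.

**Remark 1** We can reserve $m$ sites for each open frame, all safe if the frame is safe, so that the cubes of all reserved sites are pairwise disjoint. Choose them one at a time. There are fewer than $n^4$ frames, so the cubes already chosen contain fewer than $M$ sets. Each such set $X$ excludes only the site $X-T_\tau$ of the current frame $\tau$.

**Definition 6** A positive set is *exceptional* if it has at most 4 or at least $n-1$ elements, or if it lies in the cube of

1. a reserved site,
2. a site of a frame which is not open, or
3. a safe site of a frame which is not safe.

The other positive sets are *ordinary*.

There are at most $O(n^4)+16n^4(m+2M)=O(n^8s)$ exceptional sets.

**Lemma 3** Let $R$ be ordinary and let $\tau=(a,b;x,y)$ be a frame with $a,b\notin R$. If $R-x$ and $R-y$ are positive, then $\tau$ is open. If $x,y\notin R$, then $\tau$ is safe.

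*Proof* Let $A=R-T_\tau$. Then $|A|\ge3$, $A+x\supseteq R-y$ and $A+y\supseteq R-x$. Under the first hypothesis, $A$ is a site whose cube contains $R$. Since $R$ is ordinary, $\tau$ is open. Under the second, $A=R$ is a safe site, and $\tau$ is safe for the same reason. □

**Definition 7** For an ordinary set $X$, let $i$ be least such that no exceptional set agrees with $X$ on $v_1,\dots,v_i$. The *cell* of $X$ consists of the positive sets which agree with $X$ on these primitives.

All members of a cell give the same $i$, so the cells partition the ordinary sets. Since $V$ is exceptional, $i\ge1$. A cell is determined by $i$ together with an exceptional set which agrees with its members before $v_i$ and differs at $v_i$. Hence there are $O(n^9s)$ cells.

We associate the following objects with a cell.

- Its largest member is $R=X\cup\{v_{i+1},\dots,v_n\}$.
- Its *pads* $a<b$ are the first two primitives outside $R$. They exist because $R$ is ordinary.
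- Its *free set* is $F=\{v_j: j>i,\ R-v_j\text{ is positive}\}$. Divide $F$ into pairs, with at most one element left over.
- Its *representative* is $R$ with the left-over element, if any, deleted. This set belongs to the cell.

**Remark 2** Every member $X$ of the cell satisfies $R-F\subseteq X\subseteq R$. Indeed, if $v\in R-X$, then $v$ comes after $v_i$ and $R-v\supseteq X$ is positive.

**Remark 3** If $x,y$ are distinct primitives outside $(R-F)\cup\{a,b\}$, then $(a,b;x,y)$ is open. Each of $x,y$ is free or lies outside $R$, so Lemma 3 applies.

The sample is produced as follows.

> **algorithm** $StrictChar(V,h,s)$
>
> 1. Determine the open frames and the safe frames.
> 2. Reserve sites as in Remark 1.
> 3. List the exceptional sets and the cells.
> 4. **Return** all clauses $h\leftarrow X$ in which $X$ is exceptional or is the representative of a cell.

**Remark 4** The algorithm needs only polynomial time and queries of the form "is $X$ positive?". The sites of a frame form an upward-closed family in $V-T_\tau$, and so do its safe sites. A search which starts at $V-T_\tau$ and deletes one element at a time lists either the whole family or $M$ of its members, using $O(nM)$ queries. The cells are found by trying each exceptional set with each $i$.

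#### The program to be derived

We specify new symbols by listing their bodies. A body consisting of two primitives is a *handle* of its symbol. Each body also has a *seed*. A body of primitives is its own seed. Every other body consists entirely of new symbols, and its seed is a disjoint union of handles, one for each of them.

Let $\tau=(a,b;x,y)$ range over the open frames, with $x<y$.

1. The symbol $D_\tau$ has bodies $x$, $y$, $xb$ and $yb$.

2. If $\tau$ is safe, there is a copy $g_\tau$ of each gate $g$.

   The copy of an and-gate has handles $xb$ and $ya$. It also has the copy of its original body, with seed $\emptyset$, $xa$ or $xayb$ according as that body has zero, one or two members.

   The copy of an or-gate has handles $xa$ and $yb$. Unless it is an input gate, it also has the copies of its original bodies, the first with seed $xb$ and the second, if any, with seed $ya$. The copy of the input gate for $z$ has the following further body.

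   | Case | Body | Seed |
   |---|---|---|
   | $z\in\{a,b\}$ | no further body | |
   | $z\in\{x,y\}$ | $D_\tau$ | $xb$ |
   | $z\notin T_\tau$ and $\sigma=(a,b;x,z)$ is open | $D_\sigma$ | $xb$ |
   | $z\notin T_\tau$ and $(a,b;x,z)$ is not open | $\emptyset$ | $\emptyset$ |

   Let $U_\tau$ be the set of primitives in the last case. Write $G_\tau$ for $h_\tau$ if $\tau$ is safe, and for $D_\tau$ otherwise.

3. Fix pads $a<b$ and a third primitive $u$. List the open frames of the form $(a,b;u,v)$ as $\tau_1,\dots,\tau_\ell$. For $1\le j\le\ell$ there is a symbol $C_{u,j}$, whose dependence on the pads we leave implicit. It has handles $ua$ and $ub$. Its third body is $G_{\tau_1}$ if $j=1$, and $C_{u,j-1}G_{\tau_j}$ if $j>1$.

   If $\tau_j=(a,b;u,v)$, then one of $va$, $vb$ is a handle of $G_{\tau_j}$. For $j=1$ this handle is the seed. For $j>1$ the seed is $T_{\tau_j}$, whose other two elements form a handle of $C_{u,j-1}$. Write $C_u$ for $C_{u,\ell}$ when $\ell\ge1$.

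4. The symbol $B_\tau$ has the handle $xy$ and the body $C_xC_y$, with seed $xayb$.

Assign $C_{u,j}$ to the frame $\tau_j$, and each other new symbol to the frame in its subscript. A frame receives at most $1+cs+2+1=m$ symbols. We can therefore give each new symbol $w$ its own reserved site $A_w$ of its frame.

**Remark 5** Each new symbol $w$ has between two and four seeds, which are distinct subsets of its frame. If the frame is not safe, every seed contains $x$ or $y$. Thus $A_w\cup S$ is positive for every seed $S$, and $h\leftarrow A_wS$ belongs to the sample. By the disjointness of the cubes, all these examples are different. They also differ from the representatives, which are ordinary.

Let $E'$ be any set of examples with head $h$ which contains the sample. Let $Q^*$ consist of

- the clauses just specified for the new symbols;
- an *anchor clause* $h\leftarrow A_w w$ for each new symbol $w$;
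- a *cell clause* for each cell, with head $h$, whose body consists of $R-F$ and the symbols $B_{(a,b;x,y)}$ for the pairs $\{x,y\}$ of the cell;
- the members of $E'$ other than the representatives and the examples of Remark 5.

The symbols in the cell clauses exist by Remark 3.

**Lemma 4** A strict derivation leads from $E'$ to a program logically equivalent to $Q^*$.

*Proof* There are four stages.

First, for each $D_\tau$ and each gate copy, apply intra-construction to its examples $h\leftarrow A_wS$. Two of the seeds are disjoint, so the common part is exactly $A_w$. Since $|A_w|\ge3$, the step is strict. It produces the anchor clause and a clause $w\leftarrow S$ for every seed.

Second, turn the seeds of the gate copies into their intended bodies by absorbing handles. All the required handles are already present, so cycles among the gates cause no difficulty. The handles used in one seed are disjoint two-element sets belonging to different symbols. These absorptions are therefore strict.

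Third, treat the symbols $C_{u,j}$ in increasing order of $j$, and then the symbols $B_\tau$. Each such symbol $w$ has one body of new symbols, all of which have already been constructed. Absorb their handles in the corresponding example $h\leftarrow A_wS$. Then apply intra-construction to the resulting clause and the other examples for $w$. Outside $A_w$, one of these bodies contains only new symbols and the others contain only primitives. The common part is again exactly $A_w$.

Fourth, in the representative of each cell, absorb each pair $xy$ using the handle of $B_{(a,b;x,y)}$. This gives the cell clause.

No handle clause is ever rewritten, and no example is needed twice. If an absorption produces a clause already present, the two coalesce and the next step remains available. The final program is contained in $Q^*$, and every clause of $Q^*$ appears at some stage. By Lemma 1 the final program entails $Q^*$. □

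We now determine what $Q^*$ entails. Given $X\subseteq V$, say that a symbol *holds* if forward chaining in $Q^*$ derives it from $X$.

**Lemma 5** Let $\tau=(a,b;x,y)$ be open.

(a) If $X$ is ordinary and $a,b\notin X$, then $G_\tau$ holds.

(b) If $x,y\notin X$ and $G_\tau$ holds, then $\tau$ is safe and $X\cup U_\tau$ is positive.

(c) If $B_\tau$ holds and $\{x,y\}\not\subseteq X$, then $C_x$ and $C_y$ hold. If $C_{u,j}$ holds and $u\notin X$, then $G_{\tau_1},\dots,G_{\tau_j}$ hold.

*Proof* (a) If $\tau$ is not safe, Lemma 3 shows that $X$ contains $x$ or $y$. Then $G_\tau=D_\tau$ holds. If $\tau$ is safe, the table shows that the copy of every input gate for a member of $X$ holds. By induction on forward chaining, so does the copy of every gate derivable from $X$. These gates include $h$.

(b) The symbol $D_\tau$ fails, so $\tau$ is safe. Every handle of a gate copy for $\tau$ contains $x$ or $y$, so none can be used. A symbol $D_\sigma$ in the table holds only if $z\in X$. Hence the copy of the input gate for $z$ holds only if $z\in X\cup U_\tau$. By induction, $g_\tau$ holds only if $g$ is derivable from $X\cup U_\tau$. Take $g=h$.

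(c) The handles fail, so the remaining body must hold. For $C_{u,j}$, repeat this argument down the list. □

**Lemma 6** $Q^*$ is equivalent to $P$ on $\{h\}$.

*Proof* Suppose that $X$ is positive. If it is exceptional, then $h\leftarrow X$ belongs to $E'$, which $Q^*$ entails by Lemmas 1 and 4. If it is ordinary, let $a,b$ be the pads of its cell. By Lemma 5(a), every $G_\tau$ with these pads holds. So do all the symbols $C_{u,j}$ and $B_\tau$ with these pads. By Remark 2 the cell clause derives $h$.

Conversely, suppose that $h$ holds. If it is derived by a member of $E'$, then $X$ is positive. Two cases remain.

*An anchor clause derives $h$.* Let it be $h\leftarrow A_ww$, with frame $\tau=(a,b;x,y)$. Then $A_w\subseteq X$. If $\tau$ is safe, $A_w$ is positive and so is $X$.

Otherwise $w$ is $D_\tau$, $B_\tau$, or a symbol $C_{u,j}$ with $\tau_j=\tau$. If both $x$ and $y$ were absent from $X$, then $G_\tau$ would hold, either directly or by Lemma 5(c). This would contradict Lemma 5(b). Thus $X$ contains one of the positive sets $A_w+x$ and $A_w+y$.

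*A cell clause derives $h$.* Then $R-F\subseteq X$. If $X$ omits at most one element of $F$, it contains $R$ or a set $R-v$ with $v\in F$, and so is positive.

Otherwise choose distinct $u,v\in F-X$, with $u$ in one of the pairs of the cell. By Lemma 5(c), $C_u$ holds. The frame $\tau=(a,b;u,v)$ is open by Remark 3, so $G_\tau$ holds, again by Lemma 5(c). By Lemma 5(b), $X\cup U_\tau$ is positive.

It remains to show that $U_\tau\subseteq X$. Let $x$ be the smaller of $u$ and $v$, and let $z$ be a primitive outside $X\cup T_\tau$. Both $x$ and $z$ lie outside $(R-F)\cup\{a,b\}$. By Remark 3 the frame $(a,b;x,z)$ is open, so $z\notin U_\tau$. Since $U_\tau$ is disjoint from $T_\tau$, this proves the inclusion. □

**Theorem 2** Let $P$ be a propositional definite program of size at most $s$ over $n\ge1$ primitives, and let $H\subseteq heads(P)$. There is a set $E$ of $O(|H|n^9s)$ examples, with heads in $H$, which has the following properties.

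1. From every set $E'\supseteq E$ of examples with heads in $H$, some strict derivation reaches a program equivalent to $P$ on $H$.
2. In this derivation each absorbed body has two symbols, and each intra-construction acts on at most four clauses. No intermediate program entails a clause $h\leftarrow X$, with $h\in H$ and $X\subseteq V$, which $P$ does not entail.
3. $E$ can be computed from $V$, $H$ and $s$ in time polynomial in $n$ and $s$, using only queries as to whether a given clause is an example.

*Proof* Take the union of the samples $StrictChar(V,h,s)$ for $h\in H$. Each has $O(n^9s)$ members. Carry out the derivation of Lemma 4 for each target, using disjoint sets of new symbols. No target occurs in a body, so the resulting programs do not interact. Lemma 6 gives (1).

The bounds on the steps in (2) follow from Remark 5 and the proof of Lemma 4. The rest of (2) holds because the final program entails every intermediate one. Remark 4 gives (3). □

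Closure under further examples, as in (1), is part of Angluin's notion of a characteristic sample [1]. The definition in [8] does not require it.

### 3.4 Size of the sample

Liberal derivations never need more examples than the program has clauses. Compressing derivations can need many more.

**Theorem 3**

(a) Let $s^*$ be the least size of a program equivalent to $P$ on $\{h\}$. The least number of examples from which a strict derivation reaches such a program lies between $s^*/(n+1)$ and $O(n^9s^*)$.

(b) For arbitrarily large $N$ there is a program with $N$ clauses for which this number is $\Omega(N^2/\log^4N)$ and $O(N^2\log^9N)$.

Both lower bounds hold for any operators which never increase size.

*Proof* (a) A sample $E$ has size at most $(n+1)|E|$, and so does every program derived from it. For the upper bound, apply Theorem 2 to a smallest equivalent program.

(b) We use the standard counting argument for circuit size. Let $n=4t$ and $r=\binom{2t}{t}$. Divide $V$ into halves, and list their $t$-element subsets as $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$. For $J\subseteq\{1,\dots,r\}^2$, let $P_J$ have the clauses
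$$p_i\leftarrow v\quad(v\in X_i),\qquad q_j\leftarrow v\quad(v\in Y_j),$$
$$e_i\leftarrow p_i,\qquad e_i\leftarrow\{q_j:(i,j)\in J\},\qquad h\leftarrow e_1\cdots e_r.$$
There are $N=2rt+2r+1$ clauses. The set $V-X_i-Y_j$ is positive exactly when $(i,j)\notin J$. These $2^{r^2}$ programs are therefore pairwise inequivalent on $\{h\}$.

Up to renaming of its auxiliary symbols, a program of size at most $L$ is described by $L$ entries. Each entry is a blank, or one of $n+L+1$ symbols marked as a head or a body symbol. There are thus at most $(2n+2L+3)^L$ such programs. For $L=\lfloor r^2/(n+2)\rfloor$ this is less than $2^{r^2}$, since $r^2\le2^n$.

Some $P_J$ therefore has $s^*>r^2/(n+2)$. By (a) it needs $\Omega(r^2/n^2)$ examples. This is $\Omega(N^2/\log^4N)$, because $N=O(rn)$ and $n=O(\log N)$. The upper bound follows from (a), since $P_J$ has size $O(N^2)$. □

## 4. DISCUSSION

Strict steps cannot reproduce every program, and they cannot match the sample size of [8]. Theorem 2 shows that, up to equivalence, their cost is nevertheless only polynomial. For a single target, the least sample size and the least program size agree to within a polynomial in the number of primitives.

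The invariant of Section 2.3 might suggest a much greater loss. Jukna [5] studies monotone circuits in which every prime implicant has a proof using each variable once, and shows that they can be exponentially larger than unrestricted monotone circuits. Strict derivations require such a proof only for each clause. Handles supply these proofs, while the proofs which classify unseen cases remain free to reuse primitives.

Like the theorem they improve, our results describe what the operators can reach. They do not show that always taking the greatest reduction finds the derivation, or that the sample singles out $P$ among competing hypotheses. The invented symbols are also chosen for the construction, and need not be ones a user would wish to name. We do not know the correct power of $n$ in Theorem 3(a), or whether a comparable theorem holds for first-order programs.
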